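\documentclass[reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{assu}[thm]{Assumption}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Op}{O_\prec}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\MP}{\mathrm{MP}}
\newcommand{\ii}{\mathrm i}
\newcommand{\one}{\mathbf 1}
\newcommand{\xb}{\mathbf x}
\newcommand{\ub}{\mathbf u}
\newcommand{\bs}{\mathbf s}
\newcommand{\sT}{\mathsf T}
\newcommand{\mc}{\mathcal}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}

\begin{document}
\title[Rigidity and outliers for sensor fusion]{Rigidity and outliers for kernel-based sensor fusion when high dimensional noise dominates the signal}
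\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study nonparametric canonical correlation analysis and alternating diffusion for two noisy point clouds. The dimensions are comparable to the sample size $n$, and the signal strengths are $n^{\zeta_1}\ge n^{\zeta_2}$ with $\zeta_1<1$. For Gaussian noise and one dimensional signals, Ding and Wu located the non-outlying eigenvalues up to an error $n^{(\zeta_1-1)/2}$. We correct their centering and, wherever the limiting law is regular, reduce the error of the $i$th eigenvalue to $n^{-2/3}\min\{i,n+1-i\}^{-1/3}+n^{2(\zeta_1-1)}$. The bound includes the imaginary parts, allows signals of any fixed dimension, and equals the eigenvalue spacing when $\zeta_1\le1/2$. For sub-Gaussian noise we obtain the rate $n^{-1/2}+n^{\zeta_1-1}$. We also find the largest possible number of outliers and their locations. They turn out to record the canonical correlations between polynomials of the two signals.
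\end{abstract}
\maketitle

\section{Introduction}

When two sensors observe one system, the task of sensor fusion is to extract what the two recordings share. Canonical correlation analysis does this for linear structures. For nonlinear ones, two standard tools are nonparametric canonical correlation analysis (NCCA) \cite{NCCA} and alternating diffusion (AD) \cite{LT}. Both use the leading eigenpairs of a product of kernel matrices. To interpret them on noisy high dimensional data, one has to know where the noise puts its eigenvalues, how many eigenvalues can lie elsewhere, and what those say about the signal. This paper answers these questions when the signal is weaker than the total noise.

The algorithms are as follows. Sensor $k\in\{1,2\}$ records $\xb_{k1},\dots,\xb_{kn}\in\R^{p_k}$. Given $\upsilon>0$ and bandwidths $h_k>0$, set
\[
\mathbf W_k(i,j)=\exp\Big(-\upsilon\frac{|\xb_{ki}-\xb_{kj}|^2}{h_k}\Big),\qquad \mathbf A_k=\diag(\mathbf W_k\one)^{-1}\mathbf W_k .
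\]
The NCCA matrix is $\mathbf N=\mathbf A_1\mathbf A_2^\top$ and the AD matrix is $\mathbf A=\mathbf A_1\mathbf A_2$. Neither needs to have a real spectrum. Throughout, $\lambda_1,\dots,\lambda_n$ are the eigenvalues of either $n^2\mathbf N$ or $n^2\mathbf A$, listed by decreasing modulus. Every result holds for both matrices.

\subsection{Some related works}

For one sensor, El Karoui \cite{EK} showed that the kernel matrix of pure noise is close to a shifted Gram matrix plus a matrix of low rank. Ding and Wu \cite{DW2} extended this to data containing a signal. For two sensors they treated pure noise in \cite{DW1}. Robustness for strong signals is studied in \cite{DW3,DSW}.

The closest result to ours is \cite[Theorem 3.1]{DW3}, which we cite in its arXiv version. It assumes Gaussian noise, $h_k=p_k$, ratios $n/p_k$ separated from $1$, and one dimensional signals with variances of order $n^{\zeta_k}$, where $0\le\zeta_2\le\zeta_1<1$. It states that, apart from a bounded number of outliers, the $\lambda_i$ lie within $\Op(n^{(\zeta_1-1)/2})$ of the quantiles of a free multiplicative convolution. The number of excluded eigenvalues is $8$ for $\zeta_1<1/2$. In general its bound is exponential in $1/(1-\zeta_1)$. The outliers are not located and are regarded as uninformative, and non-Gaussian noise is left open. We know of no sharper result for this model.

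That theorem rests on the edge rigidity of Haar invariant products due to Ding and Ji \cite{DJ}. Outliers of invariant products are described through subordination in \cite{BBCF}. Thresholds for linear methods with two views are found in \cite{BHPZ,MZ,DHL}.

\subsection{An overview of the results}

Theorem \ref{thm:gauss} replaces $n^{(\zeta_1-1)/2}$ by its fourth power plus the local eigenvalue spacing. For bounded signals, the bulk error thus drops from $n^{-1/2}$ to $n^{-1}$. Theorem \ref{thm:general} removes the Gaussian assumption, with the rate $n^{-1/2}+n^{\zeta_1-1}$. Both theorems exclude the smallest possible number of eigenvalues, which is $3$ for one dimensional signals with $\zeta_1<1/2$. Theorem \ref{thm:out} locates the excluded eigenvalues. Corollary \ref{cor} derives a detection threshold and a formula in terms of nonlinear canonical correlations.

The proof realizes $\pm\lambda_i^{-1/2}$ as the eigenvalues of a symmetric matrix plus a nonsymmetric error of norm $\delta=n^{-1/2}+n^{\zeta_1-1}$. The main point is that for Gaussian noise this error moves eigenvalues by only $\delta^2$, up to the spacing. A similar square root cancellation is used for random Schr\"odinger operators by Black, Drogin and Hern\'andez \cite{BDH}. Here the error depends on the unperturbed matrix, so we use rotations that fix the signal. We then pass to eigenvalues by a local version of Kahan's theorem on nearly Hermitian matrices \cite{Kahan}. The symmetric matrix is analyzed by adding one noise coordinate at a time. This combines the method of characteristics \cite{HL,vSW} with the barrier method of \cite{BSS}.

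\medskip
\noindent{\bf Conventions.} The constants $c,C>0$ do not depend on $n$. An event holds \emph{with high probability} (w.h.p.) if it fails with probability $O(n^{-D})$ for every $D$. We write $X\prec Y$ or $X=\Op(Y)$ if $|X|\le n^\epsilon Y$ w.h.p.\ for every $\epsilon>0$, uniformly in all indices. For matrices this refers to the operator norm. We put $J=\one\one^\top$, write $\circ$ for the entrywise product, and identify scalars with multiples of $I$. The empirical spectral distribution of $H$ is $\mu_H$, and $d_L$ is the L\'evy distance.

Section \ref{sec:model} contains the model and the background. The results are stated in Sections \ref{sec:bulk} and \ref{sec:out} and proved in Section \ref{sec:proofs}.

\section{Mathematical framework and background}\label{sec:model}

\subsection{The model}

Put $c_k=n/p_k$, $\beta_k=2\upsilon/h_k$ and $t_k=\beta_kp_k$. Fix an arbitrarily small $\tau>0$, integers $d_1,d_2\ge1$, and $0\le\zeta_2\le\zeta_1<1$.

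\begin{assu}\label{assu}
The bandwidths are deterministic, $\tau\le c_k,t_k\le\tau^{-1}$, and $\xb_{ki}=\ub_{ki}+\mathbf z_{ki}$. The pairs $(\ub_{1i},\ub_{2i})$ are i.i.d.\ and centered. The vector $\ub_{ki}$ is supported on the first $d_k$ coordinates, and $|\ub_{ki}|$ has sub-Gaussian norm $O(n^{\zeta_k/2})$. The entries of all the $\mathbf z_{ki}$ are independent of each other and of the signals. They have mean $0$, variance $1$ and bounded sub-Gaussian norms.
\end{assu}

The dependence between the two signals is arbitrary, so the common manifold model of \cite{DW3} is included. Define
\begin{gather}
\theta_k=\beta_k\E|\ub_{k1}|^2,\qquad b_k=e^{\theta_k}(e^{t_k}-1)-t_k,\qquad \delta=n^{-1/2}+n^{\zeta_1-1},\label{eq:b}\\
m_k=\Big\lfloor\frac1{1-\zeta_k}\Big\rfloor,\qquad r_k=\binom{m_k+d_k}{d_k},\qquad \sT=r_1+r_2-1.\label{eq:T}
\end{gather}
Note that $b_k\asymp1$.

\subsection{Tools from random matrix theory}

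Let $\MP_{c,t}$ be the Marchenko--Pastur law with ratio $c$ and mean $t$. It is the limiting spectral law of $tZ^\top Z/q$ for a standard Gaussian $q\times n$ matrix $Z$ with $n/q=c$. It has an atom at $0$ exactly when $c>1$. In the following facts, the vector $z$ and the $q\times n$ matrix $Z$ have entries like the noise in Assumption \ref{assu}.

\begin{enumerate}
\item[(F1)] (Hanson--Wright \cite{RV}) For deterministic $B$, $\|z^\top Bz-\tr B\|_{L^l}\le C_l\|B\|_{\HS}$.
\item[(F2)] (\cite[Theorems 2.5 and 2.10]{BEKYY}) Let $c=n/q\asymp1$ and fix $\epsilon>0$. W.h.p.\ the spectrum of $Z^\top Z/q$ lies within $\epsilon$ of $[(1-\sqrt c)_+^2,(1+\sqrt c)^2]$. For bounded $x\ge(1+\sqrt c)^2+\epsilon$ and deterministic unit vectors $v,v'$,
\[
\langle v,(Z^\top Z/q-x)^{-1}v'\rangle=\langle v,v'\rangle\int\frac{\MP_{c,1}(du)}{u-x}+\Op(n^{-1/2}).
\]
\item[(F3)] (\cite{SB}, \cite[Proposition 4.13]{BV}) The Stieltjes transform $m$ of $\nu\boxplus\MP_{c,t}$ satisfies $m(\xi)=m_\nu\big(\xi-t/(1+ct\,m(\xi))\big)$. Also $d_L(\nu\boxplus\nu'',\nu'\boxplus\nu'')\le d_L(\nu,\nu')$.
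\item[(F4)] (\cite[Theorem 5.17]{Meckes}) If $f$ is $\Lambda$-Lipschitz on $SO(m)$ for $\|\cdot\|_{\HS}$, then $\mathbb P(|f-\E f|>u)\le2e^{-cmu^2/\Lambda^2}$ under Haar measure.
\end{enumerate}

\subsection{The free multiplicative convolution}

Let $\mu_k$ be $\MP_{c_k,t_k}$ shifted by $b_k$, and put
\[
\mu=\mu_1\boxtimes\mu_2,\qquad \gamma_i=\inf\{x:\mu((x,\infty))<i/n\},\qquad \tilde i=\min\{i,n+1-i\}.
\]
For real $y$, let $\Omega_k(y)$ be the larger root of
\begin{equation}\label{eq:Omega}
(\Omega-b_k)(\Omega-c_kt_ky)=t_k\Omega .
\end{equation}
The discriminant is $(c_kt_ky+t_k-b_k)^2+4b_kt_k$. Hence $\Omega_k$ is real analytic, $\Omega_k>b_k$ and $\Omega_k'>0$. Define
\[
w_k=(1+y^{-1})\Omega_k,\qquad F=(1+y^{-1})\Omega_1\Omega_2,\qquad \psi_\nu(\lambda)=\int\frac{x\,\nu(dx)}{\lambda-x}.
\]
Near $y=0$, the function $w_k$ inverts $\psi_{\mu_k}$, by (F3) with $\nu$ the point mass at $b_k$. Thus $1/\Omega_k$ is the $S$-transform of $\mu_k$, and $F$ inverts $\psi_\mu$ near $y=0$ \cite{Voi}.

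\begin{lem}\label{lem:law}
The following hold uniformly for $(c_k,t_k,b_k)_{k=1,2}$ in a compact subset of $(0,\infty)^6$.
\begin{enumerate}
\item $F$ has exactly one critical point $y_+$ in $(0,\infty)$, and $F''(y_+)\asymp1$. The right edge of $\mu$ is $E_+=F(y_+)$, and $\mu$ has a density $\asymp\sqrt{E_+-x}$ on an interval $[E_+-2\kappa,E_+]$ with $\kappa\asymp1$.
\item If $c_1,c_2\le1$, then $\mu$ is supported on an interval $[E_-,E_+]$, with density $\asymp\sqrt{(x-E_-)(E_+-x)}$. Here $E_-=F(y_-)$, where $y_-<-1$ is a nondegenerate critical point and $F'<0$ on $(y_-,0)$.
\item For $0<y\le y_+$, the point $w_k(y)$ lies above $\operatorname{supp}\mu_k$ at distance at least $c$, and $\psi_{\mu_k}(w_k(y))=y$. In case (2), the same holds for $y_-\le y<0$ with ``below'' in place of ``above''.
\end{enumerate}
\end{lem}

\begin{proof}
First fix the parameters. For $y>0$ we have $\Omega_k>b_k+t_k$ and
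\[
1+\frac1y=1+\frac{c_kt_k}{b_k+t_k}\Big(\frac{b_k}{\Omega_k}+\frac{t_k}{\Omega_k-b_k-t_k}\Big).
\]
This is a power series in $1/\Omega_k$ with positive coefficients. So $u=\log(1+1/y)$, as a function of $\log\Omega_k$, is decreasing and has positive second derivative. The same is then true of the inverse function. Hence $\log F=u+\log\Omega_1+\log\Omega_2$ has positive second derivative in $u$. It diverges at both ends, so $y_+$ exists, is unique and is nondegenerate. The inverse of $F$ continues $\psi_\mu$ real analytically along $(F(y_+),\infty)$ and has a square root branch point at $F(y_+)$. Stieltjes inversion gives (1).

By \cite[Theorem 3.3]{Ji}, if two measures on compact intervals in $(0,\infty)$ have densities comparable to Jacobi weights with exponents in $(-1,1)$, then their free product has a density of the form in (2). This applies when $c_1,c_2\le1$. Thus $\psi_\mu$ decreases on $(-\infty,E_-]$ from $0$ to a finite value $y_-<\psi_\mu(0)=-1$, and $\psi_\mu(\lambda)-y_-\asymp\sqrt{E_--\lambda}$ near $E_-$. The identity $F(\psi_\mu(\lambda))=\lambda$ persists by analytic continuation, which gives (2).

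Since $F=w_1\Omega_2=w_2\Omega_1$, we have $w_k'<0$ wherever $F'\le0$ and $w_k>0$. Direct differentiation gives $w_k'<0$ on $[-1,0)$. So the inverse of $w_k$ continues $\psi_{\mu_k}$ real analytically from $\pm\infty$ to beyond $w_k(y_\pm)$. This proves (3).

We turn to uniformity. The points $y_\pm$ are nondegenerate and are the critical points nearest to $0$ on each side. They therefore depend continuously on the parameters. This handles (1), (3) and a neighborhood of $E_-$. For the interior, note that $\psi_\mu(\lambda)$ is a root of $\prod(\lambda y-(1+y)\Omega_1\Omega_2)$, where the product runs over the four choices of roots of \eqref{eq:Omega}. This is a polynomial in $y$ whose leading coefficient vanishes only at $\lambda=b_1b_2\le E_-$. By continuity of roots, the functions $\psi_\mu$ are equicontinuous up to the real axis near each point of $(E_-,E_+)$. As $\mu$ is weakly continuous in the parameters, its density is jointly continuous there. Compactness finishes the proof.
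\end{proof}

\begin{defn}\label{def:reg}
An index $i$ is \emph{regular} if at least one of the following holds: (a) $c_1,c_2\le1$; (b) $\gamma_i\ge E_+-\kappa$; (c) on $[\gamma_i-\tau,\gamma_i+\tau]$, the measure $\mu$ has a density with values in $[\tau,\tau^{-1}]$.
\end{defn}

So every index is regular when $p_1,p_2\ge n$, and the top $cn$ indices are always regular. For regular $i$, Lemma \ref{lem:law} gives
\begin{equation}\label{eq:reg}
\mu([\gamma_i-s,\gamma_i+s])\asymp s\big(s+(\tilde i/n)^{2/3}\big)^{1/2},\qquad n^{-2/3}\tilde i^{-1/3}\le s\le1 .
\end{equation}

\section{Main results (I)--non-outlying eigenvalues}\label{sec:bulk}

\subsection{Gaussian noise}

\begin{thm}\label{thm:gauss}
Let Assumption \ref{assu} hold with Gaussian noise. Then, for all regular $i>\sT$,
\begin{equation}\label{eq:main}
|\lambda_i-\gamma_i|\prec n^{-2/3}\tilde i^{-1/3}+n^{2(\zeta_1-1)} .
\end{equation}
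\end{thm}

The first term is the distance between consecutive quantiles. It dominates at every index when $\zeta_1\le1/2$, and at the edge when $\zeta_1\le2/3$. We do not prove that the second term is optimal. Corollary \ref{cor} shows that $\sT$ cannot be lowered.

\begin{rem}
The choice of $b_k$ matters. For $h_k=p_k$ and $t=2\upsilon$, the centering in \cite[Theorem 3.1]{DW3} amounts to replacing $b_k$ by $e^t-(1+t)e^{-\theta_k}$. The difference is $(e^t-2-t)\theta_k+O(\theta_k^2)$. Suppose that $e^t\ne2+t$ and $\theta_1\asymp n^{\zeta_1-1}$ with $\zeta_1>0$. By the min-max principle, the replacement moves every quantile by an amount of order $n^{\zeta_1-1}$. By \eqref{eq:main}, this is the exact order of the error of the earlier centering at regular indices with $\tilde i\asymp n$.
\end{rem}

\subsection{General noise}

\begin{thm}\label{thm:general}
Let Assumption \ref{assu} hold. Then $|\lambda_i-\gamma_i|\prec\delta$ for all regular $i>\sT$. Moreover, fix $\epsilon\in(0,1)$ and let $l=\lceil n^\epsilon\rceil$. For every $l<i\le n-l$, regular or not,
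\[
\operatorname{dist}\big(\lambda_i,[\gamma_{i+l},\gamma_{i-l}]\big)\prec\delta .
\]
\end{thm}

This rate matches the Gaussian rate of \cite{DW3} at $\zeta_1=0$ and is better for every $\zeta_1>0$. We do not obtain \eqref{eq:main} for general noise.

\begin{rem}
No regularity condition appears in \cite[Theorem 3.1]{DW3}. However, its input from \cite{DJ} requires $\mu_k$ to have a density, which means $c_k\le1$. For larger $c_k$ some condition is necessary. Take Gaussian noise, $\zeta_1=0$, $p_1+p_2\le n/2$ and $i=p_1+p_2+1$. Then $\mu$ has an atom of mass $1-(p_1+p_2)/n$ at $b_1b_2$ \cite[Theorem 3.1]{Ji}, so $\gamma_i=b_1b_2$. With the data matrices $X_k$ and the notation of Section \ref{sec:lemmas}, w.h.p.
\[
\wh K_1-b_1b_2\wh K_2^{-1}\ge cn^{-1}(J+X_1^\top X_1+X_2^\top X_2),
\]
and the right side has $i$ eigenvalues bounded below. So $|\lambda_i-\gamma_i|\ge c$ by Lemma \ref{lem:lin}.
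\end{rem}

\section{Main results (II)--outliers}\label{sec:out}

Let $\bs_{ki}$ consist of the first $d_k$ coordinates of $\xb_{ki}$, and put $L_k(i,j)=\exp(\beta_k\bs_{ki}^\top\bs_{kj})$. For $\lambda\ge E_+$, write $\lambda=F(y)$ with $0<y\le y_+$. Let $\Phi_i(\lambda)$ be the $i$th largest eigenvalue of
\[
\big(L_1+\Omega_1(y)\big)\big(L_2+\Omega_2(y)\big).
\]
It is continuous and nonincreasing in $\lambda$. Set $\rho_i=\inf\{\lambda\ge E_+:\Phi_i(\lambda)\le\lambda\}$. Square roots are taken with nonnegative real part.

\begin{thm}\label{thm:out}
Let Assumption \ref{assu} hold and let $i\le\sT$. Then
\[
|\lambda_i^{-1/2}-\rho_i^{-1/2}|\,\one_{\{\rho_i\ge E_++\tau\}}\prec\delta .
\]
W.h.p., $\rho_i<E_++\tau$ implies $|\lambda_i-E_+|\le2\tau$.
\end{thm}

Thus the remaining $p_k-d_k$ coordinates act on the outliers only through the scalar shifts $\Omega_k$. In two cases the result is explicit.

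\begin{cor}\label{cor}
Let Assumption \ref{assu} hold with $\ub_{ki}=n^{\zeta_k/2}U_{ki}$, where $(U_{1i},U_{2i})$ are copies of a fixed pair $(U_1,U_2)$. Suppose that $c_k,t_k$ converge, and evaluate $c_k,t_k,\Omega_k,F,y_+,E_+$ at the limit. All limits below are in probability.
\begin{enumerate}
\item Let $\zeta_k=0$, $d_k=1$, $\sigma_k^2=\E U_k^2$ and $\sigma_{12}=\E U_1U_2$. Put $\chi_k=\Omega_k(y_+)/(c_kt_ky_+)-1$. If
\[
\sigma_1^2\le\chi_1,\qquad\sigma_2^2\le\chi_2,\qquad(1+y_+^{-1})\sigma_{12}^2\le(\chi_1-\sigma_1^2)(\chi_2-\sigma_2^2),
\]
then $\lambda_2\to E_+$. Otherwise $\lambda_2$ tends to a limit larger than $E_+$.
\item Suppose that each $U_k$ has a density on $\R^{d_k}$ and that neither $1/(1-\zeta_k)$ is an integer. Let $r=\max\{r_1,r_2\}$. Let $\varrho_1\le\dots\le\varrho_{\sT-r}$ be the canonical correlations between the centered polynomials of degree at most $m_1$ in $U_1$ and those of degree at most $m_2$ in $U_2$. Then $|\lambda_i|\to\infty$ for $i\le r$ and, with $F(0)=\infty$,
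\[
\lambda_{r+j}\to F\Big(\min\Big\{\frac{\varrho_j^2}{1-\varrho_j^2},\,y_+\Big\}\Big),\qquad1\le j\le\sT-r .
\]
\end{enumerate}
\end{cor}

To illustrate (1), let $c_k=t_k=1$, so that $y_+\approx0.81$ and $\chi_k\approx1.80$. Two identical signals create an outlier once $\sigma_k^2$ exceeds about $0.72$. If the second sensor has no signal, the first needs about $1.80$. Principal component analysis of one sensor has threshold $1$ \cite{BS}.

In (2), each canonical correlation with $0<\varrho_j^2<y_+/(1+y_+)$ can be read off from a bounded outlier. If all $\varrho_j^2$ are below this threshold, there are exactly $\sT$ outliers. This happens for independent signals. It also happens when $U_2=\phi(U_1)$ for a high iterate $\phi$ of a mixing bijection.

\section{Proof of main theorems}\label{sec:proofs}

\subsection{Some technical lemmas}\label{sec:lemmas}

The first lemma is deterministic.

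\begin{lem}\label{lem:kahan}
Let $H$ be Hermitian with eigenvalues $\alpha_1\le\dots\le\alpha_N$, where $N$ is large. Let $x_1\le\dots\le x_N$ be the real parts of the eigenvalues of $H+\mc E$. Given $E\in\R$ and $\eta>0$, put $\mc D=|H-E|+\eta$, and suppose that $\|\mc D^{-1/2}\mc E\mc D^{-1/2}\|\le(\log N)^{-2}$.
\begin{enumerate}
\item Every eigenvalue $z$ of $H+\mc E$ satisfies $|\im z|\le\eta+|\re z-E|$.
\item If $|\alpha_j-E|\le\eta$, then $|x_j-E|\le C\eta\log N$.
\end{enumerate}
\end{lem}

\begin{proof}
We may take $E=0$ and $\eta=1$. If $H'$ is a real function of $H$ and $\mc D\le\frac12(\log N)^2|H'-z|$, a Neumann series gives
\begin{equation}\label{eq:neumann}
\|(H'+u\mc E-z)^{-1}\|\le2\|(H'-z)^{-1}\|,\qquad0\le u\le1 .
\end{equation}
If $|\im z|>1+|\re z|$, then $\mc D\le2|H-z|$. This proves (1).

Let $|x|\le C\log N$ and $k=\#\{l:|\alpha_l-x|<1\}$. We claim that, for an absolute constant $C_0$,
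\begin{equation}\label{eq:count}
\big|\#\{l:x_l\le x\}-\#\{l:\alpha_l\le x\}\big|\le C_0k .
\end{equation}
Form $H'$ by moving the eigenvalues of $H$ in $(x-1,x]$ to $x-1$ and those in $(x,x+1)$ to $x+1$. Then \eqref{eq:neumann} holds on the strip $|\re z-x|\le1/2$. By continuity in $u$, the matrices $H'+\mc E$ and $H$ have equally many eigenvalues with real part at most $x$. This settles the case $k=0$. For $k\ge1$, consider
\[
f(z)=\frac{\det(H+\mc E-z)}{\det(H'+\mc E-z)}=\det\big(I+(H-H')(H'+\mc E-z)^{-1}\big).
\]
On the strip, $f$ is a product of at most $k$ factors $1+\nu$ with $|\nu|\le\min\{4,2/|\im z|\}$. Up to sign, the difference in \eqref{eq:count} is $1/(2\pi)$ times the change of $\arg f$ along $\re z=x'$, for $x'>x$ close to $x$. Each half-line $|\im z|\ge4$ contributes at most $\pi k/2$ to this change.

On the remaining segment we use Backlund's classical argument. Its contribution is at most $\pi(1+k')$, where $k'$ counts the zeros in $[-4,4]$ of
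\[
u\mapsto\re\big(f(x'+\ii u)/f(x'+4\ii)\big).
\]
This function extends analytically to $|\im u|<1/4$, is bounded there by $10^k$, and equals $1$ at $u=4$. Map this strip conformally to the unit disc, sending $4$ to $0$. Jensen's formula gives $k'\le Ck$, and \eqref{eq:count} follows.

Let $n_l$ be the number of eigenvalues of $H$ in $(1,2l+1]$. Some $l\le C\log N$ satisfies $C_0(n_{l+1}-n_l)\le n_l$, since otherwise $n_l$ would grow geometrically beyond $N$. At $x=2l+2$, \eqref{eq:count} gives $\#\{i:x_i\le x\}\ge j$. Hence $x_j\le C\log N$. The lower bound follows by changing the signs of $H$ and $\mc E$.
\end{proof}

Next we expand the kernel, in the spirit of \cite{EK,DW2}. We drop the sensor index when it plays no role. Let $q=p-d$, and let $Z$ be the $q\times n$ matrix of the last $q$ coordinates of the data. It is independent of the $\bs_{ki}$. Put
\[
S=\beta Z^\top Z,\qquad T=b+S,\qquad K_{ij}=e^{\beta\xb_i^\top\xb_j}=L_{ij}e^{S_{ij}},\qquad g=\tfrac12\diag(\beta|\xb_i|^2-t-\theta).
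\]
We have $L=\sum_{m\ge0}L^{(m)}$ with $L^{(m)}_{ij}=(\beta\bs_i^\top\bs_j)^m/m!$. Each $L^{(m)}$ is positive semidefinite and has norm $\Op(n^{1+m(\zeta-1)})$. Its range is spanned by the monomials of degree $m$ evaluated at $\bs_1,\dots,\bs_n$. Fix an integer $m_*\ge3/(1-\zeta_1)$ and set
\[
\wh L=\tfrac12\beta tJ+\sum_{m\le m_*}L^{(m)},\qquad\wh K=\wh L+T,\qquad V=K-\wh K .
\]
Then $\wh L$ has bounded rank and $\wh L=L+\frac12\beta tJ+\Op(n^{-2})$.

\begin{lem}\label{lem:kernel}
We have $n\mathbf A_k=\Theta_kK_ke^{-g_k}$ with a diagonal matrix $\Theta_k=I+\Op(\delta^2)$. Let $(Y,\Gamma)$ be $(V,K-J)$ or $(g,I/2)$. Given the $\bs_i$, the entry $Y_{ij}$ is a function of $S_{ij}$ with derivative $\Gamma_{ij}$, and
\[
\|Y\|\prec\delta,\qquad|\tr Y|+\|\Gamma\one\|_\infty\prec n\delta^2,\qquad|\Gamma_{ij}|\prec\delta+\one_{i=j}.
\]
\end{lem}

\begin{proof}
The statement on derivatives is immediate. Sub-Gaussianity gives $\beta|\bs_i|^2\prec n^{\zeta-1}$ and $S_{ij}-t\one_{i=j}\prec n^{-1/2}$. Hence $g_{ii}\prec\delta$, and for $i\ne j$,
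\[
K_{ij}-1=\beta\xb_i^\top\xb_j+\Op(\delta^2)\prec\delta .
\]
The $g_{ii}$ are independent and centered. So are the $\beta\xb_i^\top\xb_j$, $j\ne i$, given $\xb_i$. Both sums are therefore $\prec\sqrt n\delta\le n\delta^2$. This proves the bounds on $g$ and $\Gamma$. It also shows that each entry of
\[
Ke^{-g}\one=Je^{-g}\one+(K-J)\one+(K-J)(e^{-g}-I)\one
\]
is $n+\Op(n\delta^2)$. Since $\mathbf A_k=\diag(Ke^{-g}\one)^{-1}Ke^{-g}$, the first claim follows.

Expand $K_{ii}=e^{t+\theta+2g_{ii}}$ and $L_{ii}=e^{\beta|\bs_i|^2}$ to first order about the means of the exponents. Up to $\Op(n\delta^2)$, the traces of $K$, $\wh L$ and $S$ are $ne^{t+\theta}$, $ne^\theta$ and $nt$. By \eqref{eq:b}, $\tr V\prec n\delta^2$.

It remains to bound $\|V\|$. Let $Q_{ij}=(S_{ij}^2-\beta t)\one_{i\ne j}$. Up to $\Op(n^{-1/2})$ in norm, its lower triangle is $\sum_i\mathbf e_iv_i^\top$, where $v_i=((S_{ij}^2-\beta S_{jj})\one_{j<i})_j$. This is a martingale in the columns $Z_i$ of $Z$, and $|v_i|\prec n^{-1/2}$. For a unit vector $a$, (F1) bounds the conditional variance of $\langle a,v_i\rangle$ by
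\[
C\beta^4\Big\|\sum_{j<i}a_jZ_jZ_j^\top\Big\|_{\HS}^2\le C\beta^2\|S\|^2 .
\]
So both predictable quadratic variations are $\Op(1/n)$. After truncation, the matrix Freedman inequality \cite{Tropp} gives $\|Q\|\prec n^{-1/2}$. Bounding the cubic remainder entrywise, we get
\[
M:=(e^{S_{ij}}-1)_{ij}=S+(e^t-1-t)+\tfrac12\beta tJ+\Op(n^{-1/2}).
\]
Finally $K=L+M+(L-J)\circ M$. As $L-J$ is positive semidefinite, the last term has norm at most $\max_i(L_{ii}-1)\|M\|\prec\delta$. Since $b=e^t-1-t+O(\delta)$, we obtain $\|V\|\prec\delta$.
\end{proof}

The next lemma replaces the use of Haar eigenvectors in \cite{DW3}.

\begin{lem}\label{lem:flow}
Let $z_1,\dots,z_q$ be the projections of the rows of $Z$ onto a fixed subspace of dimension $N\asymp n$. Let $B$ be a deterministic symmetric operator on this subspace with $\|B\|\le C$, and put $H_j=B+\beta\sum_{l\le j}z_lz_l^\top$.
\begin{enumerate}
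\item $d_L(\mu_{H_q},\mu_B\boxplus\MP_{N/q,\beta q})\prec n^{-1}$.
\item Let $x_0\in\R$ be such that $B-x_0$ is definite, $c\le|B-x_0|\le C$ and $1+\beta\tr(B-x_0)^{-1}\ge c$. Put
\[
a=\frac{\beta}{1+\beta\tr(B-x_0)^{-1}},\qquad\ell_j=1-ja^2\tr(B-x_0)^{-2}.
\]
Suppose $\ell_q\ge n^{-1/3+\epsilon}$. Then w.h.p., for each $j\le q$ there is a real $\xi_j$ with $|\xi_j-x_0-ja|\le n^{-2/3}$ such that $H_j-\xi_j$ is definite with the sign of $B-x_0$.
\item If moreover $\ell_q\ge c$, then $\|(H_q-x_0-qa)^{-1}\|\le C$ w.h.p., and for deterministic unit vectors $v,v'$,
\[
\langle v,(H_q-x_0-qa)^{-1}v'\rangle=\langle v,(B-x_0)^{-1}v'\rangle+\Op(n^{-1/2}).
\]
\end{enumerate}
\end{lem}

\begin{proof}
Put $\mathfrak m_j(\xi)=\tr(H_j-\xi)^{-1}$ and $a_j(\xi)=\beta/(1+\beta\mathfrak m_j(\xi))$. Condition on $H_j$, and write $G=(H_j-\xi)^{-1}$, $X_l=\tr|G|^l$ and $z=z_{j+1}$. Suppose that $\varepsilon:=|a_j|X_2^{1/2}\le n^{-c}$. With $\wt G=G(1-a_jG)^{-1}$, the Sherman--Morrison formula gives
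\begin{equation}\label{eq:SM}
\Psi_j(\xi):=\mathfrak m_{j+1}(\xi+a_j(\xi))-\mathfrak m_j(\xi)=\tr(\wt G-G)-\frac{a_j\,z^\top\wt G^2z}{1+a_j(z^\top\wt Gz-\tr G)} .
\end{equation}
By (F1), $\Xi_l:=z^\top G^lz-\tr G^l\prec X_{2l}^{1/2}$, and the denominator is $1+\Op(\varepsilon)$. Expanding and using $X_3^2\le X_2X_4$, we find
\begin{equation}\label{eq:step}
\Psi_j=-a_j\Xi_2+a_j^2\,\Xi_1\tr G^2+\Op(\varepsilon\Upsilon),\qquad\Upsilon=|a_j|X_4^{1/2}+|a_j|^2X_2^{3/2}.
\end{equation}
The explicit terms are conditionally centered, and all their $L^l$ norms are $O(\Upsilon)$. We follow the random path $\xi_{j+1}=\xi_j+a_j(\xi_j)$ and sum the centered terms by Burkholder's inequality.

\emph{Part (1).} Take a bounded $\xi$ with $\eta=\im\xi>0$. Let $\mathfrak m$ be $N$ times the Stieltjes transform of the free convolution at $\xi$. Put $\mc I=\im\mathfrak m$, $a=\beta/(1+\beta\mathfrak m)$ and $\nu=-\im a=|a|^2\mc I$. Note that $|a|\le1/\mc I$. Assume first that $\eta\mc I\ge n^\epsilon$. Start from $\xi_0=\xi-qa$, so that $\mathfrak m_0(\xi_0)=\mathfrak m$ by (F3). Let $\eta_j=\eta+(q-j)\nu$, and stop when $|\mathfrak m_j(\xi_j)-\mathfrak m|>n^{\epsilon/2}/\eta_j$. Until then $|a_j-a|\le2|a|^2n^{\epsilon/2}/\eta_j=o(|a|)$, and so
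\[
|\xi_j-\xi_0-ja|\le Cn^{\epsilon/2}\mc I^{-1}\log n=o(\eta).
\]
Hence $\|G\|\le2/\eta_j$ and $X_2=\im\mathfrak m_j/\im\xi_j\le C\mc I/\eta_j$. This gives $\varepsilon^2\le C\nu/\eta_j\le Cn^{-\epsilon}$ and $\Upsilon^2\le C\nu/\eta_j^3$. By \eqref{eq:step},
\[
|\mathfrak m_j(\xi_j)-\mathfrak m|\prec\Big(\sum_{l<j}\frac\nu{\eta_l^3}\Big)^{1/2}+\sum_{l<j}\frac\nu{\eta_l^2}\le\frac2{\eta_j}.
\]
So w.h.p.\ the path never stops. Moving from $\xi_q$ to $\xi$, we get $|\mathfrak m_q(\xi)-\mathfrak m|\le n^\epsilon/\eta$.

If $\eta\mc I<n^\epsilon$, increase $\eta$ until equality holds, and use that $\eta\mc I$ and $\eta\im\mathfrak m_q$ increase with $\eta$. Thus $\im(\mathfrak m_q-\mathfrak m)\prec1/\eta$ on bounded sets, simultaneously in $\xi$ by a net argument. This function is harmonic, so its gradient is $\Op(\eta^{-2})$. Apply the Helffer--Sj\"ostrand formula \cite[Section 11.2]{EY} to a step function smoothed on the scale $1/n$, integrating by parts once where $\eta\ge1/n$. The resulting error is $\Op(1/n)$, which proves (1).

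\emph{Part (2).} Start from $\xi_0=x_0$. Let $P_j=\mathfrak m_j'(\xi_j)$ and $R_j=\mathfrak m_j''(\xi_j)/P_j^3$, so that $P_0\asymp n$ and $R_0=O(n^{-2})$. Stop when $H_j-\xi_j$ ceases to be definite with the initial sign, or when one of the bounds
\begin{equation}\label{eq:boot}
|\mathfrak m_j(\xi_j)-\mathfrak m_0(\xi_0)|\le n^{1/6+\epsilon/4}\ell_j^{-3/2},\qquad\tfrac12\le\ell_jP_j/P_0\le2,\qquad|R_j|\le C_1n^{-2}
\end{equation}
fails, where $C_1$ is large. Since $\ell_j-\ell_{j+1}\asymp1/n$, we have $\sum_{l<j}\ell_l^{-s}\le C_sn\ell_j^{1-s}$ for $s>1$. Hence, before stopping, $a_j\asymp1/n$ and $\sum_{l<j}|a_l-a|\le n^{-2/3}$. Definiteness gives $X_3=|\mathfrak m_j''|/2\le Cn\ell_j^{-3}$, so $\|G\|\le Cn^{1/3}/\ell_j$. On the disc of radius $cn^{-1/3}\ell_j$ about $\xi_j$ we therefore have
\[
\varepsilon\asymp(n\ell_j)^{-1/2},\qquad\Upsilon\le Cn^{-1/3}\ell_j^{-2}.
\]
As $|a_j|\|G\|=o(1)$, the matrix $H_j-\xi_{j+1}$ has the initial sign. The rank one update changes at most one sign. It multiplies the determinant by $\beta/a_j$ times the denominator in \eqref{eq:SM}, which is positive w.h.p. So definiteness persists.

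Differentiate \eqref{eq:SM} twice at $\xi_j$. With $\phi'=1-a_j^2P_j$ and $\phi''=2a_j^3P_j^2-a_j^2R_jP_j^3$,
\[
\frac1{P_{j+1}}=\frac{\phi'}{P_j+\Psi_j'},\qquad R_{j+1}=\frac{(R_jP_j^3+\Psi_j'')\phi'-(P_j+\Psi_j')\phi''}{(P_j+\Psi_j')^3}.
\]
If $\Psi_j$ vanished, the right sides would be $1/P_j-a_j^2$ and $R_j-2a_j^3$. By Cauchy's estimate, each derivative of \eqref{eq:step} costs a factor $Cn^{1/3}/\ell_j$. In particular $\Psi_j'/P_j\prec(n\ell_j^2)^{-1}\le(n\ell_j)^{-1/2}$. Thus the increments of
\[
\mathfrak m_j(\xi_j),\qquad P_j^{-1}+\sum_{l<j}a_l^2,\qquad R_j+2\sum_{l<j}a_l^3
\]
are martingale differences of sizes $n^{-1/3}\ell_j^{-2}$, $n^{-2}\ell_j^{-1}$ and $n^{-8/3}\ell_j^{-1}$, plus remainders that are smaller by a factor $\Op((n\ell_j)^{-1/2})$. The three total changes are $\prec n^{1/6}\ell_j^{-3/2}$, $n^{-3/2}\ell_j^{-1/2}$ and $n^{-13/6}\ell_j^{-1/2}$, respectively. Since $n\ell_j^3\ge n^{3\epsilon}$, w.h.p.\ $P_j^{-1}=(1+o(1))\ell_j/P_0$ and $|R_j|\le Cn^{-2}$, with $C$ independent of $C_1$. All bounds in \eqref{eq:boot} are improved, so w.h.p.\ the path never stops.

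\emph{Part (3).} The derivative of $x_0+ja$ in $x_0$ is $\ell_j\ge c$. Apply (2) with $x_0$ moved by a small constant towards the spectrum of $B$. It shows that the resolvents $G_j=(H_j-\xi_j)^{-1}$ along the original path are bounded w.h.p. Then
\[
\langle v,(G_{j+1}-G_j)v'\rangle=a_j\langle v,G_j(I-z_{j+1}z_{j+1}^\top)G_jv'\rangle+\Op(n^{-3/2}).
\]
The first term is a martingale difference of size $1/n$. Summation proves (3).
\end{proof}

Let $\wh\lambda_1\ge\dots\ge\wh\lambda_n>0$ be the eigenvalues of $\wh K_1\wh K_2$. From now on we condition on the $\bs_{ki}$. A \emph{compression} will mean the compression to a subspace of bounded codimension determined by them.

\begin{lem}\label{lem:ref}
\begin{enumerate}
\item $d_L(\mu_{T_k},\mu_k)+d_L(\mu_{T_1T_2},\mu)\prec n^{-1}$. The same holds with each $T_k$ replaced by $\wh K_k$ or by a compression.
\item Both $\wh\lambda_{\sT+1}$ and the top eigenvalue of the product of compressions of $T_1,T_2$ are at most $E_++\Op(n^{-2/3})$. If $c_1,c_2\le1$, then $\wh\lambda_n\ge E_--\Op(n^{-2/3})$.
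\item For regular $i>\sT$, we have $|\wh\lambda_i-\gamma_i|\prec n^{-2/3}\tilde i^{-1/3}$.
\end{enumerate}
\end{lem}

\begin{proof}
(1) Lemma \ref{lem:flow}(1) with $B=b_k$ handles $T_k$, since replacing $q_k$ by $p_k$ costs $O(1/n)$. Let $\mathsf t_1,\mathsf t_2$ be free operators with laws $\mu_1,\mu_2$. Condition on $T_2$ and take $B=b_1-ET_2^{-1}$ for bounded $E$. By (F3), the spectral laws of $T_1-ET_2^{-1}$ and $\mathsf t_1-E\mathsf t_2^{-1}$ are at L\'evy distance $\Op(1/n)$. By the law of inertia, they give $(0,\infty)$ the masses $\mu_{T_1T_2}((E,\infty))$ and $\mu((E,\infty))$. A scalar shift of $\mathsf t_1-E\mathsf t_2^{-1}$ is dominated by a comparable shift of $E$. This proves the claim for $T_1T_2$. Bounded rank perturbations and compressions change the eigenvalue counts by $O(1)$.

(2) Compress to the orthogonal complement of the ranges of all $L_k^{(m)}$ with $m\le m_k$. The vector $\one$ is shared by the two sensors, so the codimension is at most $\sT$. The compression $\wt K_k$ of $\wh K_k$ is that of $T_k$ plus a matrix $\wt L_k$ of bounded rank. We have $\|\wt L_k\|\prec n^{-c}$, because $(m_k+1)(1-\zeta_k)>1$. Inserting the projection between the factors of $\wh K_1^{1/2}\wh K_2^{1/2}$ is a perturbation of rank at most $\sT$. Hence $\wh\lambda_{\sT+1}$ is at most the top eigenvalue of $\wt K_1\wt K_2$.

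For $c\le y<y_+$ and $E=F(y)=w_2\Omega_1$, apply Lemma \ref{lem:flow}(2) with
\[
B=b_1+\wt L_1-E\wt K_2^{-1},\qquad x_0=b_1-\Omega_1 .
\]
Then $B-x_0=\Omega_1(1-w_2\wt K_2^{-1})+\wt L_1\le-c$ w.h.p., by (F2) and Lemma \ref{lem:law}(3). Part (1), the identity $\psi_{\mu_2}(w_2)=y$ and its derivative give
\[
\tr(B-x_0)^{-1}=-\frac{ny}{\Omega_1}+\Op(1),\qquad\tr(B-x_0)^{-2}=-\frac n{\Omega_1^2}\Big(\frac{w_2}{w_2'}+y\Big)+\Op(1).
\]
By \eqref{eq:Omega}, $1-c_1t_1y/\Omega_1=t_1/(\Omega_1-b_1)\ge c$. So $qa=\Omega_1-b_1+\Op(1/n)$ and $x_0+qa\prec1/n$. Put $e_k=y(1+y)\Omega_k'/\Omega_k>0$. Differentiating $w_2$, \eqref{eq:Omega} and $F$ gives
\begin{gather*}
-\frac{w_2}{w_2'}-y=\frac{y(y+e_2)}{1-e_2},\qquad\frac{c_1(\Omega_1-b_1)^2}{\Omega_1^2}=\frac{e_1}{y(1+y-e_1)},\\
1-e_1-e_2=-y(1+y)F'/F .
\end{gather*}
Consequently
\begin{equation}\label{eq:ell}
\ell_q=\frac{(1+y)(1-e_1-e_2)}{(1+y-e_1)(1-e_2)}+\Op(n^{-1}),
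\end{equation}
and the main term is positive and $\asymp|F'(y)|$. Take $y=y_+-n^{-1/3+\epsilon}$. Then $E=E_++O(n^{-2/3+2\epsilon})$, and Lemma \ref{lem:flow}(2) gives $\wt K_1-E\wt K_2^{-1}\le2n^{-2/3}$ w.h.p. This proves the upper bound. The same proof with $\wt L_k=0$ covers compressions of the $T_k$.

For the lower bound, take $y=y_-+n^{-1/3+\epsilon}$, with $\wt L_k=0$ and no compression. Now $B-x_0\ge c$. The main term of \eqref{eq:ell} is again positive and $\asymp|F'(y)|$. So $T_1-ET_2^{-1}\ge-2n^{-2/3}$ w.h.p., and we conclude from $\wh K_k\ge T_k$.

(3) For regular $i$ and $|j-i|\le n^\epsilon$, we have $|\gamma_j-\gamma_i|\le Cn^{\epsilon-2/3}\tilde i^{-1/3}$. Apply (1) with $j=i\pm\lfloor n^\epsilon\rfloor$. If such a $j$ lies outside $\{1,\dots,n\}$, use (2) on that side.
\end{proof}

The last lemma links $\lambda_i$ to $\wh\lambda_i$. On $\R^n\oplus\R^n$, define
\[
\mc J=\begin{pmatrix}0&I\\I&0\end{pmatrix},\quad\wh{\mc K}=\wh K_1\oplus\wh K_2,\quad\mc V=V_1\oplus V_2,\quad\mc C=\wh{\mc K}^{-1/2},\quad H=\mc C\mc J\mc C .
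\]
Both $\mc C$ and $H$ are bounded, and $H$ has the eigenvalues $\pm\wh\lambda_i^{-1/2}$.

\begin{lem}\label{lem:lin}
W.h.p.\ the numbers $\pm\omega_i$, where $\omega_i=\lambda_i^{-1/2}$, are the eigenvalues of $H+\mc E$, with
\begin{equation}\label{eq:E}
\mc E=\mc C\mc U\mc C-\mc C\mc V\mc CH+\Op(\delta^2).
\end{equation}
Each block of $\mc U$ is $0$, $g_1$, $g_2$ or $g_1+g_2$. With $x_j$ as in Lemma \ref{lem:kahan}, for all $i$,
\begin{equation}\label{eq:coarse}
|(\re\omega_i)^2-x_{n+i}^2|\prec\delta^2,\qquad|\omega_i-\wh\lambda_i^{-1/2}|\prec\delta .
\end{equation}
\end{lem}

\begin{proof}
By Lemma \ref{lem:kernel}, $n^2\mathbf N$ and $n^2\mathbf A$ are similar to $\Delta_1^{-1}K_1\Delta_2^{-1}K_2$. For NCCA, $(\Delta_1,\Delta_2)=(\Theta_1^{-1}\Theta_2^{-1},e^{g_1+g_2})$. For AD, $(\Delta_1,\Delta_2)=(e^{g_2}\Theta_1^{-1},e^{g_1}\Theta_2^{-1})$. Hence $\pm\omega_i$ are the eigenvalues of
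\[
(\wh{\mc K}+\mc V)^{-1}\begin{pmatrix}0&\Delta_1\\\Delta_2&0\end{pmatrix}.
\]
Conjugating by $\mc C$ gives $(I+\mc C\mc V\mc C)^{-1}(H+\mc C\mc U\mc C+\Op(\delta^2))$, and \eqref{eq:E} follows. In particular $|\im\omega_j|\le\|\mc E\|\prec\delta$, so $0\le|\omega_j|^2-(\re\omega_j)^2\le\|\mc E\|^2$ for all $j$. Sorting gives $0\le|\omega_i|^2-x_{n+i}^2\le\|\mc E\|^2$. This proves the first bound. The second follows from it and Lemma \ref{lem:kahan}, with $E=\wh\lambda_i^{-1/2}$ and $\eta=n^\epsilon\delta$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:gauss}}

Fix a regular $i>\sT$ and a small $\epsilon>0$. Set
\[
E=\gamma_i^{-1/2},\qquad\eta=n^\epsilon(n^{-2/3}\tilde i^{-1/3}+\delta^2),\qquad\mc D=|H-E|+\eta .
\]
It suffices to prove
\begin{equation}\label{eq:goal}
\|\mc D^{-1/2}\mc E\mc D^{-1/2}\|\prec n^{-\epsilon/4}.
\end{equation}
Indeed, Lemmas \ref{lem:ref}(3) and \ref{lem:kahan}(2) then give $|x_{n+i}-E|\prec\eta$. Since $E\asymp1$, \eqref{eq:coarse} gives $|\re\omega_i-E|\prec\eta$, and Lemma \ref{lem:kahan}(1) gives $|\im\omega_i|\prec\eta$. As $\epsilon$ is arbitrary, \eqref{eq:main} follows.

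Let $\mc R\subset\R^n$ be the sum of the ranges of $\wh L_1$ and $\wh L_2$. It has bounded dimension. Let $\Pi$ project onto $\mc R^\perp$, and let $\mc P$ project onto $\mc R\oplus\mc R$. A superscript $\perp$ denotes compression to $\mc R^\perp$. Write $\mc T=T_1\oplus T_2$, and put $\mc Sx=(\Pi S_1x_1,\Pi S_2x_2)$ for $x\in\mc R\oplus\mc R$. Finally, let $\eta_j=2^j\eta$ and let $\mc Q_j$ be the spectral projection of $\mc D$ for $[\eta_j,2\eta_j)$. Only $O(\log n)$ of these are nonzero. By Lemma \ref{lem:ref}(1) and \eqref{eq:reg}, $\operatorname{rank}\mc Q_j\le Cn\eta_j$ w.h.p.

\medskip
\noindent{\bf Step 1. The signal space carries little weight.} We show that w.h.p.
\begin{equation}\label{eq:weight}
\|\mc P\mc C\mc D^{-1/2}\|\le C\eta^{-1/4}.
\end{equation}
Let $s=\eta_j$, $z=E+\ii s$ and $G=(\mc J-z\mc T^\perp)^{-1}$. We have $\mc C(H-z)^{-1}\mc C=(\mc J-z\wh{\mc K})^{-1}$. Its block on $\mc R\oplus\mc R$ is the inverse of a Schur complement $\Sigma$. For $\tilde x=x+zG\mc Sx$ we have $x^*\Sigma x=\tilde x^*(\mc J-z\wh{\mc K})\tilde x$, and hence
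\[
-\im x^*\Sigma x\ge cs|G\mc Sx|^2 .
\]
Let $s_0$ be a small constant. Let $\mc A$ be the span of the real solutions of $\mc Ja=\omega\mc T^\perp a$ with $|\omega-E|\le\min\{s,s_0\}$. By Lemma \ref{lem:ref}(1) and \eqref{eq:reg}, $\dim\mc A\ge c\max\{ns^{3/2},n^\epsilon\}$ w.h.p. Each unit vector $a=(a_1,a_2)\in\mc A$ satisfies $|(\mc J-\bar z\mc T^\perp)a|\le Cs$. It follows that $|Gu|\ge c|P_{\mc A}u|/s$ for all $u$, where $P_{\mc A}$ projects onto $\mc A$.

We claim that w.h.p.\ $\langle a_k,S_ka_k\rangle\ge s_0^2$ for $k=1,2$ and all unit $a\in\mc A$. Suppose this fails for $k=1$; the other case is symmetric. We have $a_2=ET_1^\perp a_1+O(s_0)$ and $a_1=ET_2^\perp a_2+O(s_0)$, while $S_1^\perp a_1=O(s_0)$. Hence $|a_1|\asymp1$ and $(T_2^\perp-\gamma_i/b_1)a_1=O(s_0)$. So $a_1$ lies within $O(\sqrt{s_0})$ of the spectral subspace $\mc B$ of $T_2^\perp$ for the interval of radius $\sqrt{s_0}$ about $\gamma_i/b_1$.

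The only possible atom of $\mu_2$ is $b_2$. It is absent in case (a) of Definition \ref{def:reg}, and $\gamma_i\ge b_1b_2+c$ in cases (b) and (c). So $\dim\mc B/n$ can be made as small as we wish by the choice of $s_0$. As $\mc B$ is independent of $Z_1$, w.h.p.\ $\langle v,S_1v\rangle\ge t_1|v|^2/2$ for all $v\in\mc B$. For small $s_0$ this is a contradiction, and the claim holds.

Condition on $Z_1\Pi$ and $Z_2\Pi$, which determine $\mc A$. For a real unit vector $x\in\mc R\oplus\mc R$, the vector $P_{\mc A}\mc Sx$ is a centered Gaussian. Its variance in a unit direction $a\in\mc A$ is $\sum_k\beta_k|x_k|^2\langle a_k,S_ka_k\rangle\asymp1/n$. So $|P_{\mc A}\mc Sx|^2\asymp\dim\mc A/n$, except with probability $O(e^{-c\dim\mc A})$. A net of bounded size extends this to all real unit $x$, and hence to complex ones. We conclude that $-\im x^*\Sigma x\ge c\sqrt s|x|^2$, so $\|\Sigma^{-1}\|\le Cs^{-1/2}$. Since $\mc Q_j\le5s\im(H-z)^{-1}$, we get $\|\mc P\mc C\mc Q_j\|^2\le C\eta_j^{1/2}$. Summing over $j$ proves \eqref{eq:weight}.

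\medskip
\noindent{\bf Step 2. Averaging over rotations.} Let $\mc X_j\subset\mc R^\perp$ be spanned by the vectors $\Pi v_1$ and $\Pi v_2$, for $(v_1,v_2)$ in the range of $\mc C\mc Q_j$. Then $\dim\mc X_j\le Cn\eta_j$ w.h.p. Let $O$ be Haar distributed on the group of rotations that fix $\mc R$ pointwise. As the noise is Gaussian, replacing both $S_k$ by $OS_kO^\top$ preserves their joint law. Since $O\wh L_kO^\top=\wh L_k$, it replaces $\mc X_j$ by $O\mc X_j$.

We make this replacement and condition on everything but $O$. By Fubini's theorem, w.h.p.\ the estimates of Lemma \ref{lem:kernel} remain valid conditionally. We may assume $\|S_k\|\le C$ and $\beta_k|\bs_{ki}|^2\le1$. Then the entries of $Y$ and $\Gamma$ are bounded for every $O$.

Fix a sensor and a pair $(Y,\Gamma)$ from Lemma \ref{lem:kernel}. For unit vectors $v\in\R^n$ and $w\in\mc R^\perp$, put $x=Ov$, $y=Ow$ and $f_{vw}(O)=\langle y,Yx\rangle$. We claim that
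\begin{equation}\label{eq:mean}
|\E_Of_{vw}|\prec\delta^2\quad\text{uniformly in }v,w .
\end{equation}
Let $o_1,\dots,o_m$ be an orthonormal basis of $\mc R^\perp$, and let $X$ run over the matrices $o_jo_l^\top-o_lo_j^\top$ with $j<l$. Then $\sum_XX^2=-(m-1)\Pi$ and
\[
\sum_X(Xy)_j(Xu)_l=\Pi_{jl}\langle y,u\rangle-(\Pi u)_jy_l .
\]
The mean of $\langle Xy,Yx\rangle$ does not change under $O\mapsto e^{hX}O$. The derivative of $Y$ in $h$ at $0$ is $\Gamma\circ[X,B]$, where $B=S-t$. Differentiating and summing over $X$, we get
\begin{align*}
(m-1)\E_Of_{vw}={}&\E_O\big[\tr(\Pi Y)\langle y,x\rangle-\langle\Pi x,Yy\rangle\big]\\
&+\E_O\sum_{j,l}\Gamma_{jl}x_l\big(\Pi_{jj}(By)_l-(\Pi B)_{jl}y_j+\Pi_{jl}(By)_j-(\Pi B)_{jj}y_l\big).
\end{align*}
The first line is $\Op(n\delta^2)$. Let $\Gamma_*\prec\sqrt n\delta$ be the largest column norm of $\Gamma$. Since $\sum_j(1-\Pi_{jj})=O(1)$, the first of the four sums is $O(\|\Gamma\one\|_\infty+\Gamma_*)$. By Cauchy--Schwarz, the next two are $O(\Gamma_*)$. The last is at most $\Gamma_*(\sum_j(\Pi B)_{jj}^2)^{1/2}\prec\Gamma_*$, because $B_{jj}\prec n^{-1/2}$ and $\|(I-\Pi)B\|_{\HS}\le C$. All four are $\Op(n\delta^2)$, which proves \eqref{eq:mean}.

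\medskip
\noindent{\bf Step 3. Concentration.} Fix $l$. Let $(\mc X,\alpha)$ be either $(\mc X_j,\sqrt{\eta_j})$ with $j\le l$, or $(\mc R,1)$. In both cases $\sup\|Ov\|_\infty\prec\alpha$, the supremum being over unit $v\in\mc X$. We show that, over unit vectors,
\begin{equation}\label{eq:block}
\sup_{v\in\mc X,\ w\in\mc X_l}|f_{vw}|\prec\delta^2+\delta\sqrt{\eta_l}+\sqrt{\delta\alpha\eta_l}.
\end{equation}
Let $\varphi=n^{\epsilon'}$ with $\epsilon'>0$ arbitrary. Let $\mc G$ be the high probability set of those $O$ for which $\|Y\|\le\varphi\delta$, the off-diagonal entries of $S$ are at most $\varphi\delta$ in modulus, and $\sup\|Ov\|_\infty\le\varphi\alpha$. Let $\mc G_w$ be the set on which $Ow$ lies within Euclidean distance $\varphi\sqrt{\eta_l}$ of the cube $\{\|u\|_\infty\le\varphi n^{-1/2}\}$. This distance is $1$-Lipschitz in $O$ and vanishes w.h.p. So (F4) gives $\mathbb P(\mc G_w^c)\le2e^{-c\varphi^2n\eta_l}$.

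On $\mc G\cap\mc G_w$ we have $|x\circ y|\le\varphi n^{-1/2}+\varphi^2\alpha\sqrt{\eta_l}$. For $O,O'$ in this set, and with primes denoting values at $O'$,
\[
|Y_{ab}-Y'_{ab}|\le C(\varphi\delta+\one_{a=b})|S_{ab}-S'_{ab}|,\qquad\|S-S'\|_{\HS}\le C\|O-O'\|_{\HS}.
\]
By Cauchy--Schwarz and $\|Y'\|\le\varphi\delta$, the restriction of $f_{vw}$ to this set is Lipschitz with constant $\Lambda=C\varphi^2(\delta+\alpha\sqrt{\eta_l})$. Extend it to the whole group with the same constant. This changes its mean by $O(n^{-D})$ for any fixed $D$. By (F4), the extension lies within $\varphi\Lambda\sqrt{\eta_l}$ of its mean, except with probability $2e^{-c\varphi^2n\eta_l}$.

Take a union bound over $1/4$-nets of the two unit spheres, which have size $e^{O(n\eta_l)}$. The set $\mc G$ is common to all pairs $(v,w)$. Together with \eqref{eq:mean}, this shows that the supremum is $\prec\delta^2+\delta\sqrt{\eta_l}+\alpha\eta_l$. It is also at most $\|Y\|\prec\delta$. Since $\min\{\delta,\alpha\eta_l\}\le\sqrt{\delta\alpha\eta_l}$, we obtain \eqref{eq:block}.

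\medskip
\noindent{\bf Step 4. Summation.} The remainder in \eqref{eq:E} contributes $\Op(\delta^2/\eta)$ to \eqref{eq:goal}. The matrix $H$ is bounded and commutes with $\mc D$. So it suffices to bound $M^\top YM'$, where $M$ and $M'$ are $n\times2n$ block rows of $\mc C\mc D^{-1/2}$. Write
\[
M=(I-\Pi)M+\sum_j\Pi M\mc Q_j,
\]
and likewise for $M'$. The first piece has range in $\mc R$ and norm $O(\eta^{-1/4})$, by \eqref{eq:weight}. The $j$th piece has range in $O\mc X_j$ and norm $O(\eta_j^{-1/2})$. In both cases the norm is $O(\eta^{-1/2})$, and the norm times $\sqrt\alpha$ is $O(\eta^{-1/4})$. The pair of first pieces contributes $\Op(\delta/\sqrt\eta)$. By \eqref{eq:block} and the symmetry of $Y$, every other pair contributes
\[
\prec\frac{\delta^2}\eta+\Big(\frac{\delta^2}\eta\Big)^{1/2}+\Big(\frac{\delta^2}\eta\Big)^{1/4}\le3n^{-\epsilon/4}.
\]
There are $O(\log^2n)$ pairs. This proves \eqref{eq:goal} and the theorem. \qed

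\subsection{Proof of Theorem \ref{thm:general}}

For $i>\sT$, Lemma \ref{lem:ref}(2) gives $b_1b_2\le\wh\lambda_i\le C$ w.h.p. So \eqref{eq:coarse} yields $|\lambda_i-\wh\lambda_i|\prec\delta$. The two assertions now follow from parts (3) and (1) of Lemma \ref{lem:ref}. \qed

\subsection{Proof of Theorem \ref{thm:out}}

We keep the notation $\mc R,\mc P,\mc S,\mc T$. Let $\lambda=F(y)\ge E_++\tau/2$. The Schur complement of $\mc T-\sqrt\lambda\mc J$ on $\mc R\oplus\mc R$ is $\Sigma(\lambda)-\sqrt\lambda\mc J$, where
\[
\Sigma(\lambda)=\mc P\mc T\mc P-\mc S^\top(\mc T^\perp-\sqrt\lambda\mc J)^{-1}\mc S .
\]
We claim that, simultaneously for all such $\lambda$,
\begin{equation}\label{eq:Sigma}
\Sigma(\lambda)=\Omega_1(y)\oplus\Omega_2(y)+\Op(n^{-1/2}).
\end{equation}
First let $\lambda\le\Lambda$ for a constant $\Lambda$, and test $(\mc T-\sqrt\lambda\mc J)^{-1}$ on fixed unit vectors. Its blocks are expressed through $T_2^{-1}$ and one factor $(T_1-\lambda T_2^{-1})^{-1}$. Apply Lemma \ref{lem:flow}(3) with $B=b_1-\lambda T_2^{-1}$ and $x_0=b_1-\Omega_1$. Here $\ell_q\ge c$ by \eqref{eq:ell}. This replaces $T_1$ by $\Omega_1$ at a cost $\Op(n^{-1/2})$. The blocks of the new inverse are affine in $(T_2-w_2)^{-1}$. By (F2), this resolvent may be replaced by $\int(x-w_2)^{-1}\mu_2(dx)=(\Omega_2-w_2)^{-1}$, which amounts to replacing $T_2$ by $\Omega_2$. Inverting the block on $\mc R\oplus\mc R$ gives \eqref{eq:Sigma} for each $\lambda\le\Lambda$. A net makes the estimate simultaneous.

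By Lemma \ref{lem:ref}(2), the error in \eqref{eq:Sigma} is w.h.p.\ a bounded analytic function of $\lambda^{-1/2}$ on a fixed disc about $0$. Slit this disc along $[\Lambda^{-1/2},\infty)$. Seen from $[0,\Lambda^{-1/2}]$, the harmonic measure of the slit tends to $1$ as $\Lambda\to\infty$. By the two-constants theorem, the error is at most $n^{-1/2+\epsilon}$ for all $\lambda\ge\Lambda$, once $\Lambda=\Lambda(\epsilon)$ is large. This proves \eqref{eq:Sigma}.

The matrix $\wh{\mc K}-\sqrt\lambda\mc J$ has $n+\#\{i:\wh\lambda_i>\lambda\}$ positive eigenvalues. Let $\varepsilon=n^{-1/2+\epsilon}$, and compare it with
\[
(1\pm\varepsilon)\big((\wh L_1+\Omega_1)\oplus(\wh L_2+\Omega_2)\big)-\sqrt\lambda\mc J .
\]
On $\mc R^\perp\oplus\mc R^\perp$, all three matrices have exactly $\dim\mc R^\perp$ positive eigenvalues. This follows from Lemma \ref{lem:ref}(2) and $\lambda\ge(1+1/y_+)\Omega_1\Omega_2$. By \eqref{eq:Sigma}, the Schur complement of the first matrix lies between those of the other two. Inertia is additive, so the numbers of positive eigenvalues are ordered in the same way. Also, as quadratic forms, $\wh L_k+\Omega_k$ and $L_k+\Omega_k$ agree up to a factor $1+\Op(1/n)$. Hence w.h.p., for all $\lambda\ge E_++\tau/2$,
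\[
(1-3\varepsilon)\Phi_i(\lambda)>\lambda\ \Longrightarrow\ \wh\lambda_i>\lambda\ \Longrightarrow\ (1+3\varepsilon)\Phi_i(\lambda)>\lambda .
\]
As $\Phi_i$ is nonincreasing, $\wh\lambda_i=\rho_i(1+O(\varepsilon))$ when $\rho_i\ge E_++\tau$. Otherwise $\wh\lambda_i\le E_++\tau+O(\varepsilon)$, and $\wh\lambda_i\ge\wh\lambda_{\sT+1}=E_+-o(1)$. The theorem follows from \eqref{eq:coarse}. \qed

\subsection{Proof of Corollary \ref{cor}}

Since $\tau$ is arbitrary, it suffices to find the limits of the $\rho_i$. Note that $1/\Phi_i$ is the $i$th smallest eigenvalue of the product of the bounded positive matrices $(L_k+\Omega_k)^{-1}$. Changing these by $o(1)$ in norm changes $1/\Phi_i$ by $o(1)$.

(1) Here $L_k=J+c_kt_k(1+\sigma_k^2)v_kv_k^\top+o(1)$, with unit vectors $v_k\perp\one$ and
\[
\langle v_1,v_2\rangle^2\to\varrho^2:=\frac{\sigma_{12}^2}{(1+\sigma_1^2)(1+\sigma_2^2)} .
\]
Put $\alpha_k=c_kt_k(1+\sigma_k^2)/\Omega_k$. A $2\times2$ computation gives $\Phi_2\to\Omega_1\Omega_2(1+x)$, where $x$ is the larger root of $(x-\alpha_1)(x-\alpha_2)=\varrho^2\alpha_1\alpha_2(1+x)$. So $\rho_2$ converges, and its limit is $E_+$ exactly when $x\le1/y_+$ at $y=y_+$. This is the stated condition.

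(2) Let $P_k$ project onto the range of $\sum_{m\le m_k}L_k^{(m)}$. The Gram matrix of the normalized monomials converges to that of $U_k$, which is positive definite. Since $m_k(1-\zeta_k)<1<(m_k+1)(1-\zeta_k)$, the nonzero eigenvalues of this sum diverge, while the rest of $L_k$ tends to $0$. Hence
\[
(L_k+\Omega_k)^{-1}=\Omega_k^{-1}(I-P_k)+o(1).
\]
In increasing order, the eigenvalues of $(I-P_1)(I-P_2)$ are $r$ zeros, then the squared cosines of the principal angles between the two ranges, then ones. By the law of large numbers, these cosines tend to $\varrho_1,\dots,\varrho_{\sT-r},1$. Therefore $\lambda/\Phi_i(\lambda)\to0$ for $i\le r$, and $\lambda/\Phi_{r+j}(\lambda)\to\varrho_j^2(1+1/y)$. The last limit is below $1$ exactly when $y>\varrho_j^2/(1-\varrho_j^2)$, which gives the claim. \qed

\begin{thebibliography}{99}
\bibitem{BS} J. Baik and J. W. Silverstein. Eigenvalues of large sample covariance matrices of spiked population models. \emph{J. Multivariate Anal.} 97, 2006.
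\bibitem{BHPZ} Z. Bao, J. Hu, G. Pan, and W. Zhou. Canonical correlation coefficients of high-dimensional Gaussian vectors: finite rank case. \emph{Ann. Statist.} 47, 2019.
\bibitem{BSS} J. Batson, D. Spielman, and N. Srivastava. Twice-Ramanujan sparsifiers. \emph{SIAM J. Comput.} 41, 2012.
\bibitem{BBCF} S. Belinschi, H. Bercovici, M. Capitaine, and M. F\'evrier. Outliers in the spectrum of large deformed unitarily invariant models. \emph{Ann. Probab.} 45, 2017.
\bibitem{BV} H. Bercovici and D. Voiculescu. Free convolution of measures with unbounded support. \emph{Indiana Univ. Math. J.} 42, 1993.
\bibitem{BDH} A. Black, R. Drogin, and F. Hern\'andez. Tail bounds for the Dyson series of random Schr\"odinger equations. arXiv:2502.02566.
\bibitem{BEKYY} A. Bloemendal, L. Erd\H os, A. Knowles, H.-T. Yau, and J. Yin. Isotropic local laws for sample covariance and generalized Wigner matrices. \emph{Electron. J. Probab.} 19, 2014.
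\bibitem{DJ} X. Ding and H. C. Ji. Local laws for multiplication of random matrices. \emph{Ann. Appl. Probab.} 33, 2023.
\bibitem{DSW} X. Ding, C. Shen, and H.-T. Wu. Generalized robust adaptive-bandwidth multi-view manifold learning in high dimensions with noise. arXiv:2602.10530.
\bibitem{DW1} X. Ding and H.-T. Wu. On the spectral property of kernel-based sensor fusion algorithms of high dimensional data. \emph{IEEE Trans. Inform. Theory} 67, 2021.
\bibitem{DW2} X. Ding and H.-T. Wu. Impact of signal-to-noise ratio and bandwidth on graph Laplacian spectrum from high-dimensional noisy point cloud. \emph{IEEE Trans. Inform. Theory} 69, 2023.
\bibitem{DW3} X. Ding and H.-T. Wu. How do kernel-based sensor fusion algorithms behave under high-dimensional noise? \emph{Inf. Inference} 13, iaad051, 2024. arXiv:2111.10940.
\bibitem{DHL} H. Du, H. Hu, and S. Lepsveridze. Optimal spectral algorithms for correlated two-view models in high dimensions. arXiv:2605.19364.
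\bibitem{EK} N. El Karoui. The spectrum of kernel random matrices. \emph{Ann. Statist.} 38, 2010.
\bibitem{EY} L. Erd\H os and H.-T. Yau. \emph{A Dynamical Approach to Random Matrix Theory}. AMS, 2017.
\bibitem{HL} J. Huang and B. Landon. Rigidity and a mesoscopic central limit theorem for Dyson Brownian motion for general $\beta$ and potentials. \emph{Probab. Theory Related Fields} 175, 2019.
\bibitem{Ji} H. C. Ji. Regularity properties of free multiplicative convolution on the positive line. \emph{Int. Math. Res. Not.}, 2021. arXiv:1903.02326.
\bibitem{Kahan} W. Kahan. Spectra of nearly Hermitian matrices. \emph{Proc. Amer. Math. Soc.} 48, 1975.
\bibitem{LT} R. R. Lederman and R. Talmon. Learning the geometry of common latent variables using alternating-diffusion. \emph{Appl. Comput. Harmon. Anal.} 44, 2018.
\bibitem{Meckes} E. Meckes. \emph{The Random Matrix Theory of the Classical Compact Groups}. Cambridge University Press, 2019.
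\bibitem{MZ} P. Mergny and L. Zdeborov\'a. Spectral thresholds in correlated spiked models and fundamental limits of partial least squares. arXiv:2510.17561.
\bibitem{NCCA} T. Michaeli, W. Wang, and K. Livescu. Nonparametric canonical correlation analysis. \emph{Proc. ICML}, 2016.
\bibitem{RV} M. Rudelson and R. Vershynin. Hanson--Wright inequality and sub-Gaussian concentration. \emph{Electron. Commun. Probab.} 18, 2013.
\bibitem{SB} J. W. Silverstein and Z. D. Bai. On the empirical distribution of eigenvalues of a class of large dimensional random matrices. \emph{J. Multivariate Anal.} 54, 1995.
\bibitem{Tropp} J. A. Tropp. Freedman's inequality for matrix martingales. \emph{Electron. Commun. Probab.} 16, 2011.
\bibitem{Voi} D. Voiculescu. Multiplication of certain non-commuting random variables. \emph{J. Operator Theory} 18, 1987.
\bibitem{vSW} P. von Soosten and S. Warzel. Random characteristics for Wigner matrices. \emph{Electron. Commun. Probab.} 24, 2019.
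\end{thebibliography}
\end{document}
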